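\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Complexity of Approximate Sparse Stochastic Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse stochastic matrix factorization (SSMF) approximates an $m$-by-$n$ stochastic matrix $V$ by a product $WH$ of stochastic matrices of inner dimension $r$, with at most $s_1$ nonzeros in each column of $W$ and at most $s_2$ in each column of $H$. We study how the cost of approaching the global optimum depends on these three parameters, allowing a fixed additive error $\eps$ and a constant-factor enlargement of the parameters. For the averaged total variation and squared Hellinger errors, we give a column-wise algorithm that works for every $V$, keeps $s_1$ unchanged, and takes time
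\[
(mn)^{O(1)}\,s_2^{\,O(\min\{s_1,\log r\})},
\]
with constants depending on $\eps$. Under a planted biclique hypothesis for sparse random graphs, we prove that the exponent is optimal up to a constant factor whenever $s_1\le r$, $s_2\le\sqrt r$, and $s_2^{\min\{s_1,\log r\}}$ is superpolynomial in $r$. This lower bound holds for every $\eps<1$, for every constant enlargement, and also for the relative squared Frobenius error. Under the usual hypothesis at edge density $1/2$, we rule out time $(mn)^{O(1)}r^{o(\log r)}$ for additive total variation error $0.01$, even if all three parameters are enlarged by a factor $r^{1/14}$.
\end{abstract}

{\bf Keywords.} Nonnegative matrix factorization, stochastic matrix factorization, sparsity level, approximation algorithm, planted biclique

\medskip
{\bf AMS subject classifications.} 15A23, 68Q17, 68W25, 90C26

\section{Introduction}

Nonnegative matrix factorization (NMF) \cite{LS99} represents data as additive combinations of a few parts. When the columns of the data and of both factors are probability vectors, it is the model behind probabilistic latent semantic analysis \cite{H99}.

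In this paper, we study the sparse stochastic matrix factorization (SSMF) of Xiao, Bai and Ching \cite{XBC}. Given a column stochastic $V\in\mathbb{R}^{m\times n}$, one seeks column stochastic $W\in\mathbb{R}^{m\times r}$ and $H\in\mathbb{R}^{r\times n}$ with $V\approx WH$, where the columns of $W$ are $s_1$-sparse and those of $H$ are $s_2$-sparse. The column-wise method of \cite{XBC} converges to a critical point. Its success rate in the reported experiments depends on the prescribed sparsity levels, and the choice of these levels is left open there. We address the computational side of that question: for which levels can one approach the global optimum efficiently, and what does it cost for the others?

Several worst-case results are known for NMF. The problem is NP-hard \cite{V09}, and its Frobenius version is so even at rank two \cite{V26}. Computing the related Wyner common information is also NP-hard \cite{BV26}. The general algorithms of Arora et al.\ \cite{AGKM} and Moitra \cite{M16} take time exponential in a power of $r$, while the polynomial-time algorithm of \cite{AGKM} assumes separability.

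The closest earlier results enlarge the parameters. Bhaskara, Suresh and Zadimoghaddam \cite{BSZ} showed that if a nonnegative linear system with a {\em known} matrix has an $s$-sparse nonnegative solution, then one can efficiently find an $O(s/\eps^3)$-sparse solution with relative $\ell_1$ error $\eps$. Bhaskara and Tai \cite{BT19} gave a polynomial-time additive approximation for dictionary learning with bounded coefficients. Their factors may have negative entries, their dictionary need not be sparse, and they enlarge the rank and the sparsity by factors polynomial in $s$.

We show that, when only constant enlargements are allowed, the cost of the SSMF is governed by
\begin{equation}\label{mu}
s_2^{\,\mu},\qquad\text{where}\quad \mu:=\min\{s_1,\log r\}.
\end{equation}
Theorem \ref{thm:up} attains any fixed additive total variation or squared Hellinger error in time $(mn)^{O(1)}s_2^{O(\mu)}$, with no assumption on $V$. This is polynomial at every rank if either sparsity level is bounded. Our main result, Theorem \ref{thm:low}, shows that $O(\mu)$ cannot be replaced by $o(\mu)$ along any sequence of parameters with $s_1\le r$ and $s_2\le\sqrt r$ on which \eqref{mu} is superpolynomial in $r$. It also applies to the Frobenius model of \cite{XBC}. It assumes that exhaustive search for a planted biclique in a sparse random graph is optimal up to a constant factor in the exponent (Hypothesis \ref{hyp}). Theorem \ref{thm:half} needs this assumption only at the standard density $1/2$. It gives the matching lower bound for levels that are particular powers of $r$, and it tolerates a polynomial enlargement.

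The algorithm builds on greedy insertion \cite{BSZ,BT19}, the gain threshold of \cite{BT19}, and the enumeration of small samples \cite{FS97,LMM}. The main reduction encodes an edge by the intersection of two sets, following Lin \cite{L18}. Its difficulty is that one hidden biclique explains a negligible part of a matrix, so an additive approximation may ignore it. We therefore plant many more bicliques ourselves (compare \cite{JP00}). We then show that the two sparsity constraints together force any good factorization to reveal a constant fraction of them.

We use the following notation. Logarithms are natural, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1_S$ is the indicator vector of $S$. The columns of $V,W,H$ are $v_j,w_k,h_j$. We assume $1\le s_1\le m$ and $2\le s_2\le r<\min\{m,n\}$.

Section \ref{sec2} presents the algorithm and Section \ref{sec3} analyzes it. Section \ref{sec4}, which uses only the definitions in Section \ref{sec21}, proves the lower bounds. Section \ref{sec5} concludes.

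\section{A column-wise insertion algorithm}\label{sec2}

In this section, we define the approximation problem, smooth its objective, and state the algorithm.

\subsection{Preliminaries}\label{sec21}

Let $\cf(r,s_1,s_2)$ be the set of pairs $(W,H)$ of stochastic matrices of inner dimension at most $r$ whose columns have at most $s_1$ and $s_2$ nonzeros, respectively. For $Q=WH$, consider the errors
\[
D_{\rm TV}=\frac1{2n}\sum_{i,j}|v_{ij}-q_{ij}|,\qquad
D_{\rm H}=1-\frac1n\sum_{i,j}\sqrt{v_{ij}q_{ij}},\qquad
D_{\rm F}=\frac{\|V-Q\|_F^2}{\|V\|_F^2}.
\]
We call $\ov:=\frac1n\sum_{i,j}\min\{v_{ij},q_{ij}\}=1-D_{\rm TV}$ the {\em overlap}. For a chosen error $D$, let $\OPT$ be its minimum over $\cf(r,s_1,s_2)$.

\begin{definition}
A $(C,\eps)$-approximation algorithm returns, for every input $(V,r,s_1,s_2)$ and with probability at least $2/3$, a pair in $\cf(Cr,Cs_1,Cs_2)$ with $D\le\OPT+\eps$.
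\end{definition}

\subsection{Reformulation}

In Sections \ref{sec2} and \ref{sec3}, $D$ is $D_{\rm TV}$ or $D_{\rm H}$. Accordingly, let $\psi_0(x)=\min\{x,1\}$ or $\psi_0(x)=\sqrt x$. Then $1-D=\frac1n\sum_{i,j}v_{ij}\psi_0(q_{ij}/v_{ij})$, where terms with $v_{ij}=0$ are read as zero, here and below. For $0<\eps<1$, put $\delta=1/\lceil14/\eps\rceil$, $\eta=\delta^2$, and
\[
\psi_1(x)=\min\{\psi_0(x),x/\delta,1/\delta\},\qquad
\psi(x)=\delta\sum_{a=1}^{1/\delta}\psi_1\big((1-\eta)^ax\big).
\]
Define $a_{ij}(z)=v_{ij}\psi(z/v_{ij})$ and $A_j(q)=\sum_ia_{ij}(q_i)$. Each $a_{ij}$ is concave, nondecreasing and $\delta^{-1}$-Lipschitz, vanishes at zero, and is at most $v_{ij}/\delta$.

\begin{lemma}\label{lem:smooth}
For every stochastic $Q$, we have $0\le A_j(q_j)\le1$ and
\begin{equation}\label{close}
1-D-3\delta\le\frac1n\sum_jA_j(q_j)\le1-D.
\end{equation}
Moreover, for all $x\ge0$,
\begin{equation}\label{second}
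(1-\eta)\Big[\psi\Big(\frac{x}{1-\eta}\Big)-\psi(x)\Big]-\big[\psi(x)-\psi((1-\eta)x)\big]\ge-\eta\delta\,\psi_1(x).
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi_0(x)-\delta(1+x)\le\psi_1(x)\le\psi_0(x)$. Concavity gives $\psi_1(cx)\ge c\psi_1(x)$ for $0\le c\le1$, so $(1-\delta)\psi_1\le\psi\le\psi_1$. Since $\sum_iv_{ij}\psi_0(q_{ij}/v_{ij})\le1$, the first two claims follow.

Let $J=1/\delta$ and $z_a=\psi_1((1-\eta)^ax)$. By telescoping, the left side of \eqref{second} equals $\delta[(1-\eta)z_0-z_1+z_{J+1}-(1-\eta)z_J]$. Now use $z_1\le z_0$ and $z_{J+1}\ge(1-\eta)z_J$.
\end{proof}

Let $\cw$ be the set of $s_1$-sparse probability vectors in $\mathbb{R}^m$ whose entries are multiples of $\delta^2/s_1$. Let $\Theta$ be the set of multiples of $\delta^4/s_2$ in $(0,\eta]$. Put
\[
\tau=\frac{\eta\delta}{s_2},\qquad
T=\Big\lceil\frac r\eta\log\frac1\delta\Big\rceil,\qquad
b=\Big\lceil\delta^{-4}\log\frac{2s_2}{\delta^{8}}\Big\rceil,\qquad
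\xi=\frac{\delta^2}2\Big(\frac{\delta^4}{rs_2}\Big)^b .
\]
For the current columns $q_j=Wh_j$, define
\begin{align*}
g_j(w,\theta)&=A_j((1-\theta)q_j+\theta w)-A_j(q_j),\qquad
S(w)=\sum_j\max_{\theta\in\Theta}\big(g_j(w,\theta)-\tau\big)_+,\\
G_i(x;j,\theta)&=\theta^{-1}\big[a_{ij}((1-\theta)q_{ij}+\theta x)-a_{ij}((1-\theta)q_{ij})\big].
\end{align*}

\medskip\noindent{\bf Algorithm 1.} Column-wise insertion for the SSMF.
\begin{description}
\item[Step 0.] Let $W$ consist of the first unit vector, and let $H=(1,\dots,1)$. Perform Steps 1--3 a total of $T$ times.
\item[Step 1.] Form a list of candidates by one of the following rules.

{\em Rule I, if $s_1>\log r$.} Repeat $\lceil\xi^{-1}\log(3rT)\rceil$ times: draw $b$ independent uniform pairs $(j_a,\theta_a)\in[n]\times\Theta$, and list a maximizer over $\cw$ of
\begin{equation}\label{emp}
\widehat G(w)=\sum_i\widehat G_i(w(i)),\qquad \widehat G_i(x)=\frac1b\sum_{a=1}^bG_i(x;j_a,\theta_a).
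\end{equation}

{\em Rule II, if $s_1\le\log r$.} For every tuple of $\delta^{-2}$ column indices, form the pool consisting of the index $1$ and all $i$ with $v_{ij}\ge\delta^6/(s_1s_2)$ for some $j$ in the tuple. List all members of $\cw$ supported in the pool.
\item[Step 2.] Append to $W$ a candidate $w$ with the largest $S(w)$, and append a zero row to $H$.
\item[Step 3.] For each $j$, choose $\theta\in\Theta$ maximizing $g_j(w,\theta)$. If $g_j(w,\theta)>\tau$, multiply $h_j$ by $1-\theta$ and set its last entry to $\theta$.
\end{description}

We record three properties of Algorithm 1. Its time is counted in arithmetic operations, including comparisons and square roots.
\begin{itemize}
\item Both factors remain stochastic. Each change of $h_j$ raises $A_j(q_j)\in[0,1]$ by more than $\tau$, so $h_j$ has at most $1+s_2/\delta^3$ nonzeros.
\item The function \eqref{emp} is separable. Dynamic programming over the index, the mass used and the number of nonzeros maximizes it in polynomial time. For fixed $\eps$, Rule I lists $r^{O(\log s_2)}=s_2^{O(\log r)}$ vectors.
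\item A pool has at most $P=1+s_1s_2\delta^{-8}$ elements, so it supports at most $\binom P{s_1}\binom{s_1+s_1/\delta^2}{s_1}=(s_2/\delta)^{O(s_1)}$ members of $\cw$. For fixed $\eps$, Rule II lists $n^{O(1)}s_2^{O(s_1)}$ vectors.
\end{itemize}

\section{Convergence analysis}\label{sec3}

We first show that the candidates are almost as useful as the columns of an optimal factor. We then derive the global guarantee.

Take an optimal pair. Round the entries of its factors up or down to multiples of $\delta^2/s_1$ and $\delta^2/s_2$, respectively, preserving zeros and column sums. Call the result $(W^*,H^*)$. Each column of the product moves by at most $2\delta^2$ in $\ell_1$. By \eqref{close} and the Lipschitz bound,
\begin{equation}\label{astar}
A^*:=\frac1n\sum_jA_j(W^*h_j^*)\ge1-\OPT-5\delta .
\end{equation}
Fix one iteration, and put $A=\frac1n\sum_jA_j(q_j)$. For $k\in[r]$, define
\[
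\nu_k=\sum_jh^*_{kj},\qquad
\Gamma_k(w)=\sum_{j:\,h^*_{kj}>0}\big(g_j(w,\eta h^*_{kj})-\tau\big).
\]
Then $\sum_k\nu_k=n$ and $\Gamma_k(w)\le S(w)$.

\subsection{The candidate columns}

\begin{lemma}\label{lem:list}
Suppose $\nu_k\ge\delta^2n/r$. With probability at least $1-1/(3rT)$, the list contains a vector $w$ with $\Gamma_k(w)\ge\Gamma_k(w_k^*)-5\delta\eta\nu_k$.
\end{lemma}

\begin{proof}
Let $\pi$ give probability $h^*_{kj}/\nu_k$ to the pair $(j,\eta h^*_{kj})$. Put $G_i(x)=\E_\pi G_i(x;j,\theta)$ and $G(w)=\sum_iG_i(w(i))$. The difference $\Gamma_k(w)-\eta\nu_kG(w)$ does not depend on $w$. Hence we need a candidate with $G(w)\ge G(w^*_k)-5\delta$. Each $G_i(\cdot\,;j,\theta)$ is concave and nondecreasing, and
\begin{equation}\label{env}
0\le G_i(x;j,\theta)\le\min\{x/\delta,\ s_2\delta^{-5}v_{ij}\}.
\end{equation}

{\em Rule I.} Suppose first that the $b$ pairs are drawn from $\pi$. Fix $i$, and let $\mathcal B_i$ be the event that $\widehat G_i(x)>G_i(x)+3\delta x$ for some grid value $x\in(0,1]$. The ratios $G_i(x;j,\theta)/x$ lie in $[0,1/\delta]$ and are nonincreasing in $x$. Group the grid values into at most $2\delta^{-2}$ classes according to $\lfloor G_i(x)/(\delta x)\rfloor$. On $\mathcal B_i$, the smallest value $x_0$ in some class satisfies
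\[
\widehat G_i(x_0)/x_0>G_i(x_0)/x_0+2\delta.
\]
One sample contributes at most $1/(\delta b)\le\delta$ to the left side. By Hoeffding's inequality for the remaining samples, the probability of $\mathcal B_i$ given any one sample is at most
\[
2\delta^{-2}e^{-2(b-1)\delta^4}\le\delta^6/s_2 .
\]
By \eqref{env} and $\sum_iv_{ij}=1$, it follows that
\[
\E\max_{w\in\cw}\big(\widehat G(w)-G(w)\big)
\le3\delta+\frac{s_2}{\delta^5b}\sum_{a=1}^b\sum_i\E\big[v_{ij_a}\mathbf 1_{\mathcal B_i}\big]\le4\delta .
\]
Let $\widehat w$ maximize $\widehat G$, and put $Z=G(w_k^*)-G(\widehat w)$. Since $G(w^*_k)=\E\widehat G(w^*_k)\le\E\widehat G(\widehat w)$, we have $\E Z\le4\delta$. Also $Z\ge-1/\delta$. Thus $Z\le5\delta$ with probability at least $\delta/(5\delta+1/\delta)\ge\delta^2/2$.

The uniform probability of a pair is $\delta^2/(ns_2)$, while its probability under $\pi$ is at most $r/(\delta^2n)$. Hence each trial of Rule I succeeds with probability at least $\xi$, and the claim follows.

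{\em Rule II.} Let $f_i$ be the probability under $\pi$ that $v_{ij}\ge\delta^6/(s_1s_2)$. By \eqref{env}, $G_i(x)\le\delta/s_1+f_ix/\delta$. If the tuple is drawn from $\pi$, the pool misses $i$ with probability at most $(1-f_i)^{1/\delta^2}$. Since $f_i(1-f_i)^{1/\delta^2}\le\delta^2$ and $w_k^*$ is $s_1$-sparse, the indices outside the pool contribute at most $2\delta$ to $G(w^*_k)$ in expectation. Choose a tuple for which they contribute at most $2\delta$, and move their mass to the index $1$. The resulting vector $w$ is listed, and $G(w)\ge G(w_k^*)-2\delta$.
\end{proof}

\subsection{Global guarantee for Algorithm 1}

\begin{lemma}\label{lem:prog}
We have $\sum_k\Gamma_k(w^*_k)\ge\eta n(A^*-A-2\delta)$.
\end{lemma}

\begin{proof}
Fix $(i,j)$ with $v_{ij}>0$. Write $x=q_{ij}/v_{ij}$, $c_k=h^*_{kj}$, $y_k=c_kw^*_k(i)/v_{ij}$ and $y=\sum_ky_k$. By concavity,
\[
\psi((1-\eta c_k)x+\eta y_k)-\psi(x)\ge[\psi(x+\eta y_k)-\psi(x)]+c_k[\psi((1-\eta)x)-\psi(x)].
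\]
The function $z\mapsto\psi(x+z)-\psi(x)$ is subadditive. Thus the sum of the right sides over $k$ is at least $\psi(x+\eta y)+\psi((1-\eta)x)-2\psi(x)$. Also,
\[
\psi(x+\eta y)\ge(1-\eta)\psi(x/(1-\eta))+\eta\psi(y).
\]
By \eqref{second}, the sum is therefore at least $\eta[\psi(y)-\psi(x)-\delta\psi_1(x)]$. Multiply by $v_{ij}$ and sum over $(i,j)$. The gains total at least $\eta n(A^*-A-\delta)$, and the thresholds total at most $ns_2\tau=\eta\delta n$.
\end{proof}

\begin{theorem}\label{thm:up}
Let $D$ be $D_{\rm TV}$ or $D_{\rm H}$, and let $0<\eps<1$. For every input, Algorithm 1 returns a pair in
\[
\cf\big(O(r\eps^{-2}\log(2/\eps)),\ s_1,\ O(s_2\eps^{-3})\big)
\]
that satisfies $D\le\OPT+\eps$ with probability at least $2/3$. For fixed $\eps$, it takes time $(mn)^{O(1)}s_2^{O(\mu)}$.
\end{theorem}

\begin{proof}
The size and time bounds follow from the properties listed after Algorithm 1. With probability at least $2/3$, the conclusion of Lemma \ref{lem:list} holds in all iterations and for all $k$ with $\nu_k\ge\delta^2n/r$. For the other $k$, we have $\Gamma_k(w_k^*)\le\eta\nu_k/\delta\le\eta\delta n/r$. Since $S\ge0$, the selected column satisfies
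\[
S(w)\ge\Gamma_k(w^*_k)-5\delta\eta\nu_k-\eta\delta n/r\qquad\text{for all }k\in[r].
\]
Averaging over $k$ and using Lemma \ref{lem:prog}, we get $S(w)\ge(\eta n/r)(A^*-A-8\delta)$. Step 3 raises $A$ by at least $S(w)/n$. After $T$ iterations, $A^*-A-8\delta\le(1-\eta/r)^T\le\delta$. By \eqref{close} and \eqref{astar}, $D\le1-A\le\OPT+14\delta$.
\end{proof}

\section{Lower bounds}\label{sec4}

In this section, we show that a faster algorithm would detect planted bicliques. The auxiliary symbols of the previous analysis are now reused, and ``with high probability'' means with probability $1-o(1)$.

\subsection{Planted bicliques}

Let $G_0$ be a random bipartite graph with $N$ vertices on each side, whose edges appear independently with probability $p$, where $N^{-o(1)}\le p\le1/2$. Put
\[
\kappa=\lfloor N^{1/3}\rfloor,\qquad t=\Big\lceil\frac{3\log N}{\log(1/p)}\Big\rceil.
\]
Let $K_1,K_2,\dots$ be independent, uniformly placed $\kappa\times\kappa$ bicliques. The graph $G_0$ contains a $t\times t$ biclique with probability at most $N^{2t}p^{t^2}\le N^{-t}$. Thus exhaustive search distinguishes $G_0$ from $G_0\cup K_1$ in time $N^{O(t)}$.

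\begin{hypothesis}\label{hyp}
Along no sequence of pairs $(N,p)$ as above, with $N\to\infty$, is there a randomized test running in time $N^{o(t)}$ that accepts $G_0$ with probability $o(1)$ and $G_0\cup K_1$ with probability bounded away from zero.
\end{hypothesis}

The test may receive $O(\log N)$ bits of advice; ours need only $r,s_1,s_2$. For $p=1/2$, this is the bipartite form of the planted clique hypothesis with time $N^{o(\log N)}$ \cite{HK11,MRS}. Allowing smaller $p$ is a stronger assumption, and we do not derive it from the case $p=1/2$. Related lower bounds in sparse random graphs are known for monotone circuits \cite{R14}.

Let $G=G_0\cup K_1\cup\dots\cup K_R$, where $\rho:=R\kappa^2/N^2\le1$. A vertex set $U$ {\em hits} $K_a$ if it contains at least $t$ vertices of one side of $K_a$.

\begin{lemma}\label{lem:test}
Let $c>0$ be fixed. Suppose that a procedure, given $G$, lists vertex sets of size $O(\log N)$ in time $N^{o(t)}$, and that with probability at least $1/2$ these sets hit at least $cR$ of the bicliques. Then Hypothesis \ref{hyp} fails for this sequence $(N,p)$.
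\end{lemma}

\begin{proof}
Add $K_2,\dots,K_R$ to the graph to be tested, and run the procedure within its time bound. Accept if some $t$ vertices on one side of a listed set have $t$ common neighbors in the original graph. This check takes time $N^{O(1)}=N^{o(t)}$ per set. The test accepts $G_0$ with probability at most $N^{-t}$.

On input $G_0\cup K_1$, the procedure sees only $G$, and $K_1,\dots,K_R$ are exchangeable given $G$. Hence $K_1$ is hit with probability at least $c/2$, and the test then accepts.
\end{proof}

The next lemma shows that a small set can be unusually dense only by hitting a biclique. Let $e(U)$ count the edges of $G$ inside $U$ that lie in no biclique hit by $U$.

\begin{lemma}\label{lem:dense}
Let $1\le u\le N^{0.01}$ be an integer and let $0<\theta\le(\log N)/(20t)$. Put $\Lambda(\theta)=\log\big(pe^\theta+(1-p)e^{\rho(e^\theta-1)}\big)$. With high probability, every $U$ with at most $u$ vertices on each side satisfies
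\[
e(U)\le\big(u^2\Lambda(\theta)+3u\log N\big)/\theta .
\]
\end{lemma}

\begin{proof}
Fix $U$, and let it span $e_0$ edges and $\bar e_0$ bipartite nonedges of $G_0$. Let $K_a$ meet the two sides of $U$ in $x_a$ and $y_a$ vertices. Set $Z_a=1$ if $x_a=y_a=1$ and this pair is a nonedge of $G_0$. Set $Z_a=x_ay_a$ if $x_a+y_a\ge3$ and $x_a,y_a<t$. Otherwise, set $Z_a=0$. Then $e(U)\le e_0+\sum_aZ_a$.

We have $\Pr(x_a=x,y_a=y)\le(u\kappa/N)^{x+y}$, and $e^{\theta xy}\le N^{(x+y)/40}$ for $x,y<t$. Since $u\kappa N^{1/40}/N\le N^{-0.63}$,
\[
\E[e^{\theta Z_a}\mid G_0]\le1+\bar e_0(\kappa/N)^2(e^\theta-1)+O(N^{-1.89}).
\]
The $Z_a$ are independent given $G_0$, and $R=O(N^{4/3})$. Therefore
\[
\E e^{\theta e(U)}\le(1+o(1))\,\E e^{\theta e_0+\rho(e^\theta-1)\bar e_0}\le(1+o(1))\,e^{u^2\Lambda(\theta)}.
\]
Apply Markov's inequality and a union bound over at most $(N+1)^{2u}$ sets.
\end{proof}

The matrices built below may have $\min\{m,n\}\le r$. Before calling the algorithm, we append $r$ zero rows and take $r+1$ copies of each column. This does not increase $\OPT$. Afterwards, we keep the copy of each column with the largest overlap and add the appended rows of $W$ to its first row. This neither decreases the overlap nor increases any of the three parameters.

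\subsection{The matching lower bound}

Fix $C\ge1$ and $0<\eps<1$. Consider any sequence of triples $(r,s_1,s_2)$ with
\begin{equation}\label{range}
s_1\le r,\qquad s_2\le\sqrt r,\qquad \lambda:=\frac{\mu\log s_2}{\log r}\to\infty .
\end{equation}
Note that $s_2^\mu=r^\lambda$ and $\lambda\le\min\{\mu/2,\log s_2\}$, so all three parameters tend to infinity. All estimates below are for sufficiently large $\lambda$.

Let $\delta=((1-\eps)/10)^4$ and $c_1=600C/\delta^5$. Let $c_2$ be a sufficiently large constant depending on $C$ and $\delta$. Define
\[
k=\lfloor\lambda/c_1\rfloor,\quad
\gamma=(\delta^2s_2)^{-1/(2k-2)},\quad
m=\lfloor s_1\gamma^{-2k}/2\rfloor,\quad
\sigma=m\gamma^{2k},\quad \Phi=m\gamma^2=\delta^2s_2\sigma .
\]
Then $\sigma=(1/2-o(1))s_1\le s_1/2$, $1/\gamma=r^{o(1)}$, $m\le r^2$, and
\begin{equation}\label{par1}
\log\frac1\gamma\ge\frac{c_1\log r}{3\mu}\ge\frac{c_1}3,\qquad
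\frac{\Phi}{\log r}\ge\frac{\delta^2\lambda s_2}{3\log s_2}\to\infty .
\end{equation}
Let $N$ be the largest integer with $N^{2-3c_2/(2k)}\le rk^2/(2s_2)$. Put $p=N^{-3c_2/k}$ and $R=\lfloor\sqrt p\,N^2/\kappa^2\rfloor$. Then $r^{1/4}\le N\le r/2$, $p\le e^{-c_2}$, $\rho=(1-o(1))\sqrt p$, and
\begin{equation}\label{par2}
t=\lceil k/c_2\rceil,\qquad R\kappa^2s_2/k^2=(1/2-o(1))r\le r/2 .
\end{equation}
In particular, $N^t=s_2^{\Theta(\mu)}$.

Give each vertex $x$ a set $B_x\subset[m]$ that contains each index independently with probability $\gamma$, independently for different vertices. The matrix $V$ has one column for each of the $n$ edges $j=xy$ of $G$. This column is the uniform distribution on $F_j=B_x\cap B_y$, or an arbitrary distribution if $F_j$ is empty.

\begin{lemma}\label{lem:yes}
With probability at least $0.9$, we have $n\ge R\kappa^2/2$, $|F_j|=(1+o(1))\Phi$ uniformly in $j$, and $\OPT\le\delta^{1/4}$ for each of the three errors.
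\end{lemma}

\begin{proof}
We have $n\ge R\kappa^2-\sum_{a<a'}|K_a\cap K_{a'}|$, where the last sum counts common edges and has expectation at most $\rho R\kappa^2/2$. Thus $n\ge R\kappa^2/2$ with probability at least $1-\rho$. With high probability, $G_0$ has at most $2pN^2$ edges. Fix graphs with these two properties. By \eqref{par1} and Chernoff's inequality, the assertion on $|F_j|$ holds with high probability. Call this event $\mathcal E$.

Keep $\kappa_0=k\lfloor\kappa/k\rfloor$ vertices on each side of each $K_a$, and call the edges between them {\em covered}. At most a fraction $5\sqrt p+o(1)\le\delta$ of the edges of $G$ are not covered. For each $a$, repeat the following $s_2$ times independently. Partition the kept vertices on each side at random into blocks of size $k$, and for each pair $(I,J)$ of opposite blocks form the set $\bigcap_{x\in I\cup J}B_x$.

The size of such a set is binomial with mean $\sigma$. Call the set {\em regular} if its size lies in $[(1-\delta)\sigma,2\sigma]$, which has probability $1-o(1)$. Let the uniform distributions on the regular sets be columns of $W$. Add at most $s_2$ further $s_1$-sparse columns whose convex hull contains a uniform distribution $q^0$ on $\min\{m,s_1s_2\}\ge\Phi$ indices. By \eqref{par2}, $W$ has at most $r$ columns.

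For a covered edge $j$, choose a biclique covering it. Its repetitions give sets $S_1,\dots,S_{s_2}\subset F_j$. Put $\tilde q=(s_2\sigma)^{-1}\sum_l\mathbf 1_{S_l}$. Given $i\in F_j$, let $Y$ count the sets $S_l$ containing $i$. Then $\E Y=s_2\gamma^{2k-2}=\delta^{-2}$ and $\tilde q_i=\delta^2Y/\Phi$. Let $z$ be the number of vertices, other than the endpoints of $j$, shared by the block pairs of two repetitions. Expanding over subsets of one block pair gives
\[
\E\gamma^{-z}\le\big(1+k/(\gamma\kappa_0)\big)^{2k}=1+o(1).
\]
Hence $\E Y^2\le\E Y+(1+o(1))(\E Y)^2$, and so $\E\|\tilde q\|^2\le(1+\delta^2+o(1))/\Phi$.

Call a covered edge {\em good} if at least $(1-\delta)s_2$ of its sets are regular. This has probability $1-o(1)$. For good $j$, let $q_j$ be the average of the corresponding columns of $W$. For every other edge, let $q_j=q^0$. This defines a pair in $\cf(r,s_1,s_2)$.

Put $\chi_j=|F_j|\,\|q_j-v_j\|^2$. If $j$ is good, then $q_j$ is supported in $F_j$ and $q_j\le(1-\delta)^{-2}\tilde q$ entrywise. Therefore
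\[
\chi_j=|F_j|\,\|q_j\|^2-1\le(1-\delta)^{-4}|F_j|\,\|\tilde q\|^2-1 .
\]
For covered $j$, it follows that $\E[\chi_j\mathbf 1_{\mathcal E}\mathbf 1_{j\text{ good}}]\le5\delta$. On $\mathcal E$, every other edge has $\chi_j\le3$. The average $\bar\chi$ thus satisfies $\E[\bar\chi\mathbf 1_{\mathcal E}]\le9\delta$, so $\bar\chi\mathbf 1_{\mathcal E}\le\sqrt\delta$ except with probability $9\sqrt\delta\le0.09$. Finally, on $\mathcal E$ we have $D_{\rm F}=(1+o(1))\bar\chi$ and, by Cauchy--Schwarz, $D_{\rm H}\le D_{\rm TV}\le\sqrt{\bar\chi}$.
\end{proof}

We now show that a column of any factor can serve only a few vertices. Put $u=\lceil24k/\delta\rceil$ and $\zeta=2C/(\delta^3\sigma)$. For a probability vector $w$, let
\[
\bar w(i)=\min\{w(i),\zeta\},\qquad U(w)=\Big\{x:\ \sum_{i\in B_x}\bar w(i)\ge\delta\Big\}.
\]

\begin{lemma}\label{lem:heavy}
With high probability, $|U(w)|<u$ for all probability vectors $w$.
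\end{lemma}

\begin{proof}
For a vertex set $U$ of size $u$, call $i$ {\em frequent} if $i\in B_x$ for at least $\delta u/2$ vertices $x\in U$. If $U\subset U(w)$, then $\sum_{x\in U}\sum_{i\in B_x}\bar w(i)\ge\delta u$. The frequent indices then carry $\bar w$-mass at least $\delta/2$, so there are at least $z:=\delta/(2\zeta)=\delta^4\sigma/(4C)$ of them.

For fixed $U$, the indices are frequent independently, each with probability at most $2^u\gamma^{\delta u/2}\le\gamma^{\delta u/4}$, by \eqref{par1}. Also $em/z\le\gamma^{-3k}\le\gamma^{-\delta u/8}$. Hence there are at least $z$ frequent indices with probability at most
\[
\big(em\gamma^{\delta u/4}/z\big)^z\le\gamma^{\delta uz/8}\le r^{-2u}.
\]
The last step uses \eqref{par1}, $\sigma\ge\mu/3$ and the value of $c_1$. There are at most $(2N)^u\le r^u$ choices of $U$.
\end{proof}

\begin{theorem}\label{thm:low}
Assume Hypothesis \ref{hyp}. Fix $C\ge1$ and $0<\eps<1$, and let $D$ be $D_{\rm TV}$, $D_{\rm H}$ or $D_{\rm F}$. Along any sequence satisfying \eqref{range}, no $(C,\eps)$-approximation algorithm runs in time $(mn)^{O(1)}s_2^{o(\mu)}$.
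\end{theorem}

\begin{proof}
Run such an algorithm on $V$, and list the sets $U(w_l)$ of size less than $u=O(\log N)$, where $w_l$ ranges over the columns of the returned factor. This takes time $N^{o(t)}$.

Apply Lemma \ref{lem:dense} with $\theta=\log(1/p)/100$. Since $\Lambda(\theta)\le(p+\rho)(e^\theta-1)\le2\sqrt p\,\theta e^\theta$, with high probability every set $U$ of size at most $u$ has
\begin{equation}\label{few}
e(U)\le2p^{0.49}u^2+100ut\le\frac{\delta^3k^2}{25C^2}.
\end{equation}
The second inequality holds for large $c_2$, because $u\le25k/\delta$, $p\le e^{-c_2}$ and $t=\lceil k/c_2\rceil$. With probability at least $1/2$, the algorithm succeeds, and \eqref{few} and the conclusions of Lemmas \ref{lem:yes} and \ref{lem:heavy} hold. We work on this event.

{\em The overlap is large.} We have $1-D\ge1-\eps-\delta^{1/4}=0.9(1-\eps)$. Recall that $1-D_{\rm TV}=\ov$. Cauchy--Schwarz gives $(1-D_{\rm H})^2\le2\,\ov$. Since $v^2-(v-q)^2\le2v\min\{v,q\}$ and all nonzero entries of $V$ equal $(1+o(1))/\Phi$, we also have $1-D_{\rm F}\le3\,\ov$. In each case,
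\begin{equation}\label{large}
\ov\ge(1-\eps)^2/4 .
\end{equation}

{\em A large overlap forces many hits.} For an edge $j$,
\begin{equation}\label{split}
\sum_i\min\{v_{ij},q_{ij}\}\le\sum_l\ \sum_{i\in F_j}\min\{2/\Phi,\ h_{lj}w_l(i)\}.
\end{equation}
We divide the indices $l$ into three groups.
\begin{itemize}
\item Those with $h_{lj}\le\delta/(Cs_2)$ contribute at most $\delta$ in total, by the sparsity of $H$.
\item For the others, $2/\Phi\le h_{lj}\zeta$, so the inner sum is at most $h_{lj}\sum_{i\in F_j}\bar w_l(i)$. If an endpoint of $j$ lies outside $U(w_l)$, this is at most $\delta h_{lj}$. Such indices also contribute at most $\delta$ in total.
\item For each remaining $l$, the edge $j$ lies inside $U(w_l)$. By the sparsity of $W$, the inner sum is at most $2Cs_1/\Phi\le5C/(\delta^2s_2)$.
\end{itemize}
Let $\ck$ be the set of bicliques hit by the list. They contain at most $|\ck|\kappa^2\le2n|\ck|/R$ edges. Any other edge inside $U(w_l)$ is counted by $e(U(w_l))$. By \eqref{par2}, there are at most $Cr\le5Cns_2/k^2$ indices $l$. Averaging over the edges and using \eqref{few} and \eqref{split}, we obtain
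\[
\ov\le\frac{2|\ck|}R+2\delta+\frac{5C}{\delta^2s_2}\cdot\frac{5Cs_2}{k^2}\cdot\frac{\delta^3k^2}{25C^2}=\frac{2|\ck|}R+3\delta .
\]
By \eqref{large}, $|\ck|\ge(1-\eps)^2R/10$. Lemma \ref{lem:test} now contradicts Hypothesis \ref{hyp}.
\end{proof}

\subsection{Density one half and polynomial enlargement}

A second reduction factors the adjacency matrix itself.

\begin{theorem}\label{thm:half}
Assume Hypothesis \ref{hyp} for $p=1/2$ only. Then no $(r^{1/14},0.01)$-approximation algorithm for $D_{\rm TV}$ runs in time $(mn)^{O(1)}r^{o(\log r)}$. This holds already for $s_1=\Theta(r^{1/4})$ and $s_2=\Theta(r^{1/2})$.
\end{theorem}

\begin{proof}
Let $R=\lfloor N^2/(10\kappa^2)\rfloor$. Let $V$ be the $N\times N$ bipartite adjacency matrix of $G$ with normalized columns. Put
\[
r=R+\lceil N/\kappa\rceil\le N^{4/3},\qquad s_1=\kappa,\qquad s_2=\lceil2N/\kappa\rceil .
\]
The allowed enlargement is at most $N^{0.1}$.

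{\em A good factorization exists.} By the Chernoff and bounded differences inequalities, with high probability the following holds for all column vertices $j$. The vertex lies in $(0.1+o(1))N/\kappa$ bicliques. These give it $(1-e^{-0.1}+o(1))N$ neighbors, and it has $(e^{-0.1}/2+o(1))N$ further neighbors. In particular, the nonzero entries of $V$ lie in $[1.8/N,2/N]$.

Take as columns of $W$ the uniform distributions on the row sides of the $K_a$, and on $\lceil N/\kappa\rceil$ blocks of size at most $\kappa$ that partition the rows. In column $j$, use the blocks to put weight $0.9$ on the uniform distribution, and divide weight $0.1$ equally among the bicliques containing $j$. The overlap is at least
\[
0.9\,e^{-0.1}/2+1.8(1-e^{-0.1})-o(1)>0.578 .
\]
A successful run of the algorithm therefore gives a pair $(W,H)$ with $\ov>0.568$.

{\em The list.} We have $\Lambda(0)=0$ and $\Lambda'(0)=(1+\rho)/2\le0.55$. Choose a constant $0<\theta\le0.01$ with $\Lambda(\theta)\le0.5505\,\theta$, and put $u=\lceil6000\,\theta^{-1}\log N\rceil$. By Lemma \ref{lem:dense}, with high probability $e(U)\le0.551u^2$ whenever $U$ has at most $u$ vertices on each side.

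Normalize the nonzero rows of $H$ to probability vectors $\nu_l$. Then $Q/N$ is a convex combination of the product distributions $w_l\nu_l^T$. An {\em $l$-sample} consists of $u$ independent draws from $w_l$ and $u$ from $\nu_l$. For each $l$, list the vertex sets of $N^3$ independent $l$-samples. Let $\ck$ be the set of bicliques that, for some $l$, are hit by an $l$-sample with probability at least $N^{-2}$. With high probability, the list hits all members of $\ck$.

{\em The set $\ck$ is large.} Call an index {\em heavy} for $l$ if its probability under $w_l$ or $\nu_l$ exceeds $N^{-0.1}$. Let $E_1$ be the set of pairs $(i,j)$ such that, for some $l$ with $w_l(i)\nu_l(j)>0$, either $i$ or $j$ is heavy for $l$. Each $l$ has at most $N^{0.1}$ heavy indices on each side. The sparsity of $H$ controls the heavy rows, while the rank and the sparsity of $W$ control the heavy columns:
\[
|E_1|\le N\cdot N^{0.1}s_2\cdot N^{0.1}+N^{0.1}r\cdot N^{0.1}s_1\cdot N^{0.1}=o(N^2).
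\]
Let $E_2$ be the set of edges of $G$ outside $E_1$ and outside all members of $\ck$. An $l$-sample hits a biclique outside $\ck$ with probability at most $R/N^2=o(1)$. It repeats an index that is not heavy with probability at most $u^2N^{-0.1}=o(1)$. If neither happens, at most $e(U)\le0.551u^2$ of its $u^2$ pairs lie in $E_2$, where $U$ is its vertex set. Taking expectations shows that each $w_l\nu_l^T$, and hence $Q/N$, gives $E_2$ mass at most $0.551+o(1)$. Bounding $\min\{v_{ij},q_{ij}\}$ by $q_{ij}$ on $E_2$ and by $v_{ij}$ elsewhere, we get
\[
0.568<\ov\le0.551+o(1)+\frac{2(|E_1|+|\ck|\kappa^2)}{N^2}\le0.551+o(1)+\frac{|\ck|}{5R}.
\]
Thus the list hits at least $0.08R$ bicliques with probability at least $2/3-o(1)$. The total time is $N^{o(\log N)}$, so Lemma \ref{lem:test} applies.
\end{proof}

\section{Concluding remarks}\label{sec5}

We have shown that the SSMF can be approximated in total variation and squared Hellinger error, with constant enlargement, in time $(mn)^{O(1)}s_2^{O(\min\{s_1,\log r\})}$. Under Hypothesis \ref{hyp}, this exponent has the right order throughout the range \eqref{range}. The two sparsity levels play different roles: $s_2$ is the base of the cost, while $s_1$ is its exponent until it reaches $\log r$. The constants in Algorithm 1 are large, and we do not propose it as a practical replacement for local methods.

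Three questions remain. For the Frobenius error we have only the lower bound. Our reductions use both sparsity constraints, so they do not settle the unconstrained problem. It would also be desirable to obtain all of Theorem \ref{thm:low} from the hypothesis at density $1/2$.

\begin{thebibliography}{99}
\bibitem{AGKM} S. Arora, R. Ge, R. Kannan, and A. Moitra, Computing a nonnegative matrix factorization -- provably, STOC, 2012.
\bibitem{BSZ} A. Bhaskara, A. T. Suresh, and M. Zadimoghaddam, Sparse solutions to nonnegative linear systems and applications, AISTATS, 2015.
\bibitem{BT19} A. Bhaskara and W. M. Tai, Approximate guarantees for dictionary learning, COLT, 2019.
\bibitem{BV26} R. Bruno and U. Vaccaro, Wyner's common information and the common entropy are NP-hard to compute, arXiv:2610.15402, 2026.
\bibitem{FS97} U. Feige and M. Seltser, On the densest $k$-subgraph problem, Technical report, Weizmann Institute, 1997.
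\bibitem{HK11} E. Hazan and R. Krauthgamer, How hard is it to approximate the best Nash equilibrium?, SIAM J. Comput., 40 (2011).
\bibitem{H99} T. Hofmann, Probabilistic latent semantic analysis, UAI, 1999.
\bibitem{JP00} A. Juels and M. Peinado, Hiding cliques for cryptographic security, Des. Codes Cryptogr., 20 (2000).
\bibitem{LS99} D. D. Lee and H. S. Seung, Learning the parts of objects by non-negative matrix factorization, Nature, 401 (1999).
\bibitem{L18} B. Lin, The parameterized complexity of the $k$-biclique problem, J. ACM, 65 (2018).
\bibitem{LMM} R. J. Lipton, E. Markakis, and A. Mehta, Playing large games using simple strategies, ACM EC, 2003.
\bibitem{MRS} P. Manurangsi, A. Rubinstein, and T. Schramm, The strongish planted clique hypothesis and its consequences, ITCS, 2021.
\bibitem{M16} A. Moitra, An almost optimal algorithm for computing nonnegative rank, SIAM J. Comput., 45 (2016).
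\bibitem{R14} B. Rossman, The monotone complexity of $k$-clique on random graphs, SIAM J. Comput., 43 (2014).
\bibitem{V26} A. Vandaele, Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874, 2026.
\bibitem{V09} S. A. Vavasis, On the complexity of nonnegative matrix factorization, SIAM J. Optim., 20 (2009).
\bibitem{XBC} G. Xiao, Z.-J. Bai, and W.-K. Ching, A column-wise update algorithm for sparse stochastic matrix factorization, arXiv:2110.10412, 2021.
\end{thebibliography}
\end{document}
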